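# What the Missing Terms in the Devroye–Mitran–Tarokh Region Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye, Mitran and Tarokh (DMT) gave the first achievable rate region for the two-user discrete memoryless cognitive interference channel. Monemizadeh observed that seven of its inequalities lack terms that measure dependence among the auxiliary variables. We determine what these terms are worth after the union over all distributions. Let the secondary input depend on the primary auxiliaries, and allow each user a loss that is logarithmic in the larger of the two cooperative single-receiver capacities. At a given secondary rate, the fraction of the Rini–Tuninetti–Devroye primary rate that is guaranteed on every channel is then exactly $1/2$ for independent auxiliaries, exactly $3/4$ for the original DMT region, and $1$ for the corrected region. The logarithmic allowance is necessary. If the secondary input is generated from the secondary auxiliaries alone, the original region can stay bounded while the corrected one grows without bound.

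## I. Introduction

In the two-user cognitive interference channel (CIC), the secondary transmitter $TX2$ learns the message of the primary transmitter $TX1$ before transmission begins. The first achievable region for this channel is the DMT region [1]. Monemizadeh [2] added mutual information terms to seven of its inequalities and concluded that the corrected region contains the original one. Several of these terms also appear in Hodtani's region [5], and in the version of the DMT region that [4, App. B] quotes from Devroye's thesis. The standard benchmark is the region of Rini, Tuninetti and Devroye (RTD) [3], which combines superposition, joint binning and Marton coding and contains its predecessors.

These comparisons are inclusions, proved one distribution at a time. They do not say whether the missing terms gain anything after the union, and apparent enlargements can turn out to be empty, as happened for the Han–Kobayashi region [7]. There is also a reason to expect a small gain. Li and El Gamal [6, Sec. V] showed that the Gel'fand–Pinsker rate is attained, up to a logarithmic loss, by an auxiliary variable independent of the state. They noted that the same idea applies to Marton coding.

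We show that dependence is worth much more in the CIC. Let the secondary input depend on the primary auxiliaries. We first prove that, up to logarithmic terms, independent auxiliaries retain one half of the RTD primary rate, the original region retains three quarters, and the corrected region retains all of it. Then we construct channels on which the two fractions are sharp and the logarithm is needed. Thus the correction can be worth a constant fraction of the rate, whereas all further ingredients of the RTD scheme together are worth only a logarithm. Finally, we treat the narrower input distributions printed in [2], for which the correction can be worth an unbounded factor.

## II. Preliminaries

A discrete memoryless CIC is a channel $p(y_1,y_2|x_1,x_2)$ with finite alphabets. The input $X_1^n$ depends on the message $M_1$, the input $X_2^n$ depends on $(M_1,M_2)$, and receiver $RXi$ wants $M_i$. Logarithms are binary, and all auxiliary random variables (RVs) are finite. Put
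$$\Gamma=\max_{i\in\{1,2\}}\ \max_{p(x_1,x_2)}I(X_1X_2;Y_i),\qquad \Delta=\log(1+\Gamma)+4 .$$

The DMT scheme splits $R_i=R_{ic}+R_{ip}$ into common and private rates. We write $A,B,C,D$ for the auxiliaries $U_{1c},U_{1p},U_{2c},U_{2p}$ of [2]. Let $\mathcal P$ be the set of distributions
$$p(q)\,p(a|q)\,p(b|q)\,p(x_1|q,a,b)\,p(c|q,a,b)\,p(d|q,a,b)\,p(x_2|q,a,b,c,d).\tag{1}$$
The DMT scheme is quoted in [4, App. B] and [5] with $X_2$ allowed to depend on the primary auxiliaries in this way. In [2] the last factor is $p(x_2|q,c,d)$. We call that subclass $\mathcal P_0$.

*Theorem 1 [1], [2]:* Let $p\in\mathcal P_0$ and $\kappa\in\{0,1\}$. Non-negative rates are achievable if they satisfy the following inequalities, in which every mutual information is conditioned on $Q$:
$$\begin{aligned}
R'_{2c}&\ge I(C;AB)&&(2.1)\\
R'_{2p}&\ge I(D;AB)&&(2.2)\\
R_{1p}&\le I(B;Y_1C|A)&&(2.3)\\
R_{1c}&\le I(A;Y_1C|B)&&(2.4)\\
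R_{2c}+R'_{2c}&\le I(C;Y_1AB)&&(2.5)\\
R_1&\le I(AB;Y_1C)&&(2.6)\\
R_{1p}+R_{2c}+R'_{2c}&\le I(BC;Y_1|A)+I(C;A|B)+\kappa I(C;B)&&(2.7)\\
R_{1c}+R_{2c}+R'_{2c}&\le I(AC;Y_1|B)+I(C;B|A)+\kappa I(C;A)&&(2.8)\\
R_1+R_{2c}+R'_{2c}&\le I(ABC;Y_1)+\kappa I(C;AB)&&(2.9)\\
R_{2p}+R'_{2p}&\le I(D;Y_2AC)&&(2.10)\\
R_{2c}+R'_{2c}&\le I(C;Y_2AD)&&(2.11)\\
R_{1c}&\le I(A;Y_2CD)&&(2.12)\\
R_2+R'_{2c}+R'_{2p}&\le I(CD;Y_2A)+\kappa I(C;D)&&(2.13)\\
R_{1c}+R_{2p}+R'_{2p}&\le I(AD;Y_2C)+\kappa I(A;D)&&(2.14)\\
R_{1c}+R_{2c}+R'_{2c}&\le I(AC;Y_2D)+\kappa I(A;C)&&(2.15)\\
R_{1c}+R_2+R'_{2c}+R'_{2p}&\le I(ACD;Y_2)+\kappa[I(CD;A)+I(C;D)].&&(2.16)
\end{aligned}$$

The original inequalities have $\kappa=0$ and the corrected ones have $\kappa=1$. Let $\mathcal R^{DMT}$ and $\mathcal R^{Co}$ be the closures of the corresponding sets of pairs $(R_1,R_2)$, with the union taken over $\mathcal P$. Let $\mathcal R_0^{DMT}$ and $\mathcal R_0^{Co}$ be their counterparts for $\mathcal P_0$. Let $\mathcal R^{Ind}$ be the region obtained from those members of $\mathcal P$ in which $A,B,C,D$ are independent given $Q$. For these the value of $\kappa$ is immaterial.

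Throughout, we abbreviate
$$V=(A,C),\qquad t=I(B;C|A).$$

*Theorem 2 [3, Th. V.1]:* Take any distribution of $(A,C,D,E,X_1,X_2)$ and put $B=X_1$. The pair $R_1=R_A+R_B+R_E$, $R_2=R_C+R_D$ is achievable if non-negative rates satisfy
$$\begin{aligned}
R'_D&\ge I(D;B|V)&&(3.1)\\
R'_D+R'_E&\ge I(D;BE|V)&&(3.2)\\
R_1+R_C+R'_E&\le I(BVE;Y_1)&&(3.3)\\
R_B+R_E+R_C+R'_E&\le I(BCE;Y_1|A)&&(3.4)\\
R_B+R_E+R'_E&\le I(BE;Y_1|V)+t&&(3.5)\\
R_E+R_C+R'_E&\le I(CE;Y_1|AB)&&(3.6)\\
R_E+R'_E&\le I(E;Y_1|BV)&&(3.7)\\
R_A+R_2+R'_D&\le I(VD;Y_2)-t&&(3.8)\\
R_2+R'_D&\le I(CD;Y_2|A)-t&&(3.9)\\
R_D+R'_D&\le I(D;Y_2|V).&&(3.10)
\end{aligned}$$

We have exchanged the user labels of [3] and substituted the value $t$ of its first binning rate. Let $\mathcal R^{RTD}$ be the closure of the set of these pairs. In [3, Rem. V.2], (3.3), (3.4), (3.6) and (3.8) may be dropped when certain rates vanish. Our results also hold under that convention, because we never use (3.6), and we use the other three only when $R_1>0$, $R_B+R_E>0$ and $R_2>0$, respectively.

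*Lemma 1 [6, Th. 1 and (2)]:* For finite RVs $U_0,U_1,U_2$ there is a finite RV $Z$, independent of $(U_0,U_1)$, such that $U_2$ is a function of $(U_0,U_1,Z)$ and
$$H(U_2|U_0Z)\le I(U_1;U_2|U_0)+\log\big(1+I(U_1;U_2|U_0)\big)+4 .$$

We say that $Z$ *represents $U_2$ against $U_1$ given $U_0$*. We always adjoin $Z$ so that it is independent of all other RVs given $(U_0,U_1,U_2)$. For every RV $Y$, the chain rule gives $I(Z;Y|U_0)\ge I(U_2;Y|U_0)-H(U_2|U_0Z)$.

## III. Main Results

The quantity that matters is $t$. When the common secondary codeword is binned against the private primary codeword, its bin index carries information about the primary message. A receiver that decodes this codeword gains $t$ bits per symbol, as (2.3) records. The original inequality (2.9) charges the same $t$ bits against the sum rate, and the correction removes the charge. In the worst case the charge cancels exactly half of the gain from dependence.

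Below, $(\cdot)^+$ is the coordinatewise positive part.

*Theorem 3:* For every discrete memoryless CIC and every $(R_1,R_2)\in\mathcal R^{RTD}\cup\mathcal R^{Co}$:

(i) $(R_1-\Delta,\ R_2-\Delta)^+\in\mathcal R^{Co}$;

(ii) $\big(\tfrac34(R_1-\Delta),\ R_2-\Delta\big)^+\in\mathcal R^{DMT}$;

(iii) $\big(\tfrac12R_1-\Delta,\ R_2-2\Delta\big)^+\in\mathcal R^{Ind}$.

*Theorem 4:* For every integer $n\ge2$ there is a channel with $\Gamma=3n$ and $(2n,2n)\in\mathcal R_0^{Co}\cap\mathcal R^{RTD}$ on which
$$R_1+2R_2\le\tfrac{11}{2}n+8\ \text{ throughout }\mathcal R^{DMT},\qquad R_1+3R_2\le7n+16\ \text{ throughout }\mathcal R^{Ind}.$$

*Theorem 5:* For every integer $k\ge2$ there is a deterministic channel with $\Gamma\le5k+1$, and a pair $(R_1^*,R_2^*)\in\mathcal R^{RTD}$, such that throughout $\mathcal R^{Co}$
$$R_1+2R_2\le R_1^*+2R_2^*-\log k+\log(\log k+2)+4 .$$

*Theorem 6:* For every integer $N\ge2$ there is a channel with $(\tfrac12\log N,0)\in\mathcal R_0^{Co}$ and $\mathcal R_0^{DMT}\subseteq[0,3]^2$.

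*Remark 1:* At $R_2=2n$, the bounds of Theorem 4 read $R_1\le\frac32n+8$ and $R_1\le n+16$. Hence the fractions $3/4$ and $1/2$ in Theorem 3 cannot be increased, even if $\Delta$ is replaced by any $o(\Gamma)$ term. By Theorem 5, $\Delta$ in part (i) cannot be replaced by $c\Delta$ with $c<1/3$.

*Remark 2:* Six of the seven added terms vanish for the distributions that we construct. Part (i) therefore remains true if only (2.9) is corrected.

*Remark 3:* Theorem 3 needs the class $\mathcal P$. If $X_1$ and $Y_2$ are constant and $Y_1=X_2$, then $\mathcal R_0^{Co}=\{(0,0)\}$, while $\mathcal R^{RTD}$ contains $(\log|\mathcal X_2|,0)$.

The proofs go through a shorter system of inequalities. Call $(A,B,C,D,X_1,X_2)$ *admissible* if $X_1$ is a function of $(A,B)$; its distribution is otherwise arbitrary. Put $G=I(D;Y_2|V)-I(D;B|V)$. The *reduced system* is
$$\begin{aligned}
R_1+R_{2c}&\le I(BV;Y_1)-(1-\kappa)t&&(4.1)\\
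R_{1p}+R_{2c}&\le I(BC;Y_1|A)&&(4.2)\\
R_{1p}&\le I(B;Y_1|V)+t&&(4.3)\\
R_{2c}&\le I(C;Y_1|AB)&&(4.4)\\
R_{1c}+R_2&\le I(V;Y_2)+G-t&&(4.5)\\
R_2&\le I(C;Y_2|A)+G-t&&(4.6)\\
R_{2p}&\le G.&&(4.7)
\end{aligned}$$
The right side of (4.6) equals $I(CD;Y_2|A)-I(CD;B|A)$, which is at most $I(CD;Y_2|AB)$. Similarly, $G\le I(D;Y_2|BV)$. Adding (4.1) to (4.7), and (4.3) to (4.5), gives
$$R_1+R_2\le I(BV;Y_1)+G-(1-\kappa)t,\tag{5}$$
$$R_1+R_2\le I(B;Y_1|V)+I(V;Y_2)+G.\tag{6}$$

Points on the axes need no work. Both (3) and (4) imply $R_1\le\max I(X_1X_2;Y_1)$ and $R_2\le\max I(X_2;Y_2|X_1)$. The two corresponding segments of the axes lie in $\mathcal R^{Ind}$: use only $B=(X_1,X_2)$, or use only $D=X_2$ with a constant $X_1$. We may therefore assume that both coordinates of a pair to be achieved are positive.

*Lemma 2:* Rates that satisfy (2) for some $p\in\mathcal P$ satisfy (4), with the same $\kappa$, for an admissible tuple in which $B$ contains $X_1$. If the auxiliaries of $p$ are independent given $Q$, this tuple has $t=0$.

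*Proof:* Condition on $Q$. Inequalities (2.9), (2.7), (2.3) and (2.5), together with (2.1), give (4.1)–(4.4). Since $C$ and $D$ are independent given $(A,B)$,
$$I(D;AB)=I(D;V)+I(D;B|V),$$
$$I(C;AB)+I(D;AB)=I(CD;A)+I(C;D)+t+I(D;B|V).$$
Hence (2.16), (2.13) and (2.10), together with (2.1) and (2.2), give (4.5)–(4.7).

Now adjoin $Q$ to $A$ and $X_1$ to $B$. As $X_1$ is independent of $(C,D)$ given $(Q,A,B)$, this preserves $t$ and $G$ and decreases no right side. ∎

*Lemma 3:* Suppose that (4) holds for an admissible tuple in which $D$ is independent of $(A,B,C)$. Then $(R_1,R_2)$ lies in $\mathcal R^{DMT}$ if $\kappa=0$, in $\mathcal R^{Co}$ if $\kappa=1$, and in $\mathcal R^{Ind}$ if $t=0$.

*Proof:* As in [8], we imitate superposition by making the inputs functions of suitable auxiliaries.

First approximate $p(a,b,c)$ and $p(d)$ by rational distributions, preserving $t=0$ if it holds, so that every right side of (4) changes by at most $\epsilon$. Replace each of the four rates $R$ by $(R-\epsilon)^+$. Inequalities (4.2)–(4.4) and (4.7) survive because their right sides are non-negative. The others survive for small $\epsilon$ because $R_1,R_2>0$. Since the regions are closed, it suffices to treat rational distributions.

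Let $M$ be a common denominator of $p(b|a)$, $p(c|a)$ and $p(d)$. By splitting symbols with fresh independent randomness, we may assume that each of $B,C,D$ is uniform on $\mathbb Z_M$ given $A$. This changes no term of (4).

Take independent uniform keys $K_1,K_3\in\mathbb Z_M$ and $K_2\in\mathbb Z_M^2$. Let $Q$ be constant and set
$$A'=(A,K_1,K_2),\quad B'=B+K_1,\quad C'=(C,K_3)+K_2,\quad D'=D+K_3 .$$
Then $(A',B')$ determines $X_1$, and the four new RVs determine the four old ones. Moreover:

- each of $B'$ and $C'$ is independent of $A'$;
- $D'$ is independent of $(A',B',C')$, and also of $(A',Y_2)$;
- $(B',C',D')$ is uniform and independent of $(Y_1,Y_2)$.

So the new distribution lies in $\mathcal P$, and we may take $R'_{2c}=I(C';A'B')=t$ and $R'_{2p}=0$. All terms multiplied by $\kappa$ vanish, except the one in (2.9), which equals $t$. Inequalities (2.9), (2.7), (2.3), (2.5), (2.16), (2.13) and (2.10) become (4.1)–(4.7), in that order.

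The remaining seven are implied by these. By the third property, the right sides of (2.4) and (2.6) are at least $I(ABC;Y_1)$, and that of (2.8) is $I(ABC;Y_1)+t$. These three follow from (4.1). By the same property, the right sides of (2.12), (2.14) and (2.15) are at least $I(ACD;Y_2)$, so they follow from (4.5). By the second property, the right side of (2.11) is at least $I(CD;Y_2|A)$, so it follows from (4.6).

If $t=0$, the four new auxiliaries are independent. ∎

*Lemma 4:* Let $\kappa=1$. Suppose that (4) holds except possibly for (4.4), and except possibly for (4.2) when $R_{1p}=0$. Then either all of (4) holds, or it holds after $C$ is made constant, $D$ is replaced by $(C,D)$, and all of $R_2$ is made private.

*Proof:* If (4.4) holds, it implies (4.2) when $R_{1p}=0$. Otherwise $R_{2c}>I(C;Y_1|AB)$. Then (4.1) gives $R_1\le I(AB;Y_1)$, and (4.2), which is needed only if $R_{1p}>0$, gives $R_{1p}\le I(B;Y_1|A)$. These imply the new (4.1)–(4.3), and the new (4.4) is trivial. The new $G$ is the old right side of (4.6), so the new (4.5)–(4.7) hold as well. ∎

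### Proof of Theorem 3

By continuity it suffices to treat pairs that satisfy (2) or (3).

*Removing $E$:* We show that $(R_1-\Delta,R_2)$ satisfies (4) with $\kappa=1$. For a pair that satisfies (2), this follows from Lemma 2.

For a pair that satisfies (3), let $m=I(D;E|BV)$ and $\lambda=\min(1,R'_E/m)$, with $\lambda=0$ if $m=0$. By (3.1), (3.2) and (3.7),
$$\lambda m\le R'_E\le\Gamma,\qquad I(D;B|V)+(1-\lambda)m\le R'_D .$$
Let $\Theta$ be an independent bit with $\Pr(\Theta=1)=\lambda$. When $\Theta=0$, let $Z$ represent $E$ against a constant given $(B,V)$. When $\Theta=1$, let $Z$ represent $E$ against $D$ given $(B,V)$. Adjoin $\Theta$ to $A$ and $Z$ to $B$.

This preserves $t$. The new value of $I(D;B|V)$ is the old value plus $(1-\lambda)m$, so it is at most $R'_D$. Hence (3.8)–(3.10) give (4.5)–(4.7) with $R_{2c}=R_C$, $R_{2p}=R_D$ and any $R_{1c}\le R_A$.

In terms of the old RVs, concavity of the logarithm gives
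$$I(Z;Y_1|BV\Theta)\ge I(E;Y_1|BV)-\lambda\big(m+\log(1+m)+4\big)\ge I(E;Y_1|BV)-R'_E-\Delta .$$
Put $R_{1p}=(R_B+R_E-\Delta)^+$ and $R_{1c}=R_1-\Delta-R_{1p}\in[0,R_A]$. Then (3.3)–(3.5) give (4.1) and (4.3) for the primary rate $R_1-\Delta$, and they give (4.2) if $R_{1p}>0$. Lemma 4 completes this step.

*Making $D$ independent:* By (4.7), $I(D;B|V)\le\Gamma$. Replace $D$ by an RV that represents it against $B$ given $V$. The new $D$ is independent of $(A,B,C)$, and the new $G$ is at least $(G-\Delta)^+$. Lower $R_2$ by $\Delta$, taking from its private part first.

We now have rates $r_{1c},r_{1p},r_{2c},r_{2p}$, with $(r_1,r_2)=(R_1-\Delta,R_2-\Delta)$, that satisfy (4) with $\kappa=1$ and an independent $D$. Lemma 3 proves (i).

*The fraction 3/4:* Fix $\beta\in[0,1]$ and toss an independent coin. Adjoin the coin to $A$, and on the outcome that has probability $1-\beta$, adjoin $B$ to $A$ as well. The RV $D$ remains independent, and $t$ becomes $\beta t$.

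For $\kappa=0$, the new right sides of (4.1)–(4.7) are at least
$$r_1+r_{2c}-\beta t,\quad \beta r_{1p}+r_{2c},\quad \beta r_{1p},\quad r_{2c},\quad r_{1c}+r_2+(1-\beta)t,\quad r_2,\quad r_{2p}.$$
The second bound uses the old (4.2) and (4.4). The sixth uses $I(CD;Y_2|AB)\ge I(CD;Y_2|A)-t$, and the seventh uses the independence of $D$. Therefore the secondary rate $r_2$ is compatible with every non-negative primary rate up to
$$\min\{r_1-\beta t,\ \beta r_1+(1-\beta)t\}.\tag{7}$$
If $t\ge r_1$, the choice $\beta=0$ gives $r_1$. Otherwise take $\beta=1-t/r_1$. Both terms of (7) then equal $(1-\beta+\beta^2)r_1\ge\frac34r_1$. Lemma 3 proves (ii).

*The fraction 1/2:* The choice $\beta=0$ makes the new $t$ zero, so $(\min(r_1,t),r_2)\in\mathcal R^{Ind}$. This proves (iii) unless $t<(r_1-\Delta)/2$, which we now assume.

Return to the tuple that gave (i). By (4.6), $t\le\Gamma$. Let $Z$ represent $C$ against $B$ given $A$. Then $D$ is independent of $(A,B,C,Z)$, and
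$$H(C|AZ)\le t+\Delta,\qquad I(Z;B|V)=H(C|AZ)-t\le\Delta .$$
Replace $C$ by $Z$, so that the new $t$ is zero. The right sides of (4.1), (4.2) and (4.4), with $\kappa=1$, do not change. The other four satisfy
$$\begin{aligned}
I(B;Y_1|AZ)&\ge I(B;Y_1|V)-I(Z;B|V)\ge r_{1p}-t-\Delta,\\
I(AZD;Y_2)&\ge I(ACD;Y_2)-H(C|AZ)\ge r_{1c}+r_2-\Delta,\\
I(ZD;Y_2|A)&\ge I(CD;Y_2|A)-H(C|AZ)\ge r_2-\Delta,\\
I(D;Y_2|AZ)&\ge I(D;Y_2|V)-H(C|AZ)\ge r_{2p}-t-\Delta .
\end{aligned}$$
Choose the total rates $r_1-t-\Delta$ and $r_2-\Delta$, with private parts $(r_{1p}-t-\Delta)^+$ and $(r_{2p}-t-\Delta)^+$. The common parts are then at most $r_{1c}$ and $r_{2c}+t$. Thus the hypothesis of Lemma 4 holds.

The replacement made in that lemma keeps $D$ independent and $t=0$, because $(Z,D)$ is independent of $(A,B)$. By Lemma 3, $(r_1-t-\Delta,r_2-\Delta)\in\mathcal R^{Ind}$. Since $r_1-t-\Delta>(r_1-\Delta)/2=R_1/2-\Delta$, this proves (iii). ∎

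### Proof of Theorem 4

The construction uses a line and a point on it, a standard example of mutual information that cannot be extracted as a common part [9]. Having $RX1$ decode a binned secondary codeword is the strategy of the "primary decodes cognitive" regime of [10].

*The channel:* Let $\mathbb F$ be the field with $2^n$ elements. The primary input is a line $L$ in $\mathbb F^2$, with slope $L_1$ and intercept $L_0$. The secondary input is $(X,S,W)\in\mathbb F\times\mathbb F^n\times\mathbb F$. The channel draws $J$ uniformly from $\{1,\dots,n\}$. Independently, it sets $\tilde S=S$ with probability $2/n$, and otherwise sets $\tilde S$ to an erasure symbol. Put
$$P=(X,L_1X+L_0),\qquad \Phi=X+L_1,\qquad T=W+S_J,$$
$$Y_1=(\Phi,\tilde S),\qquad Y_2=(P,J,T).$$
Both cooperative capacities equal $3n$.

*Achievability:* Let all inputs be independent and uniform. Take $Q$ and $A$ constant, $B=L$, $C=(P,S)$ and $D=W$. This distribution lies in $\mathcal P_0$, and
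$$t=I(B;Y_1|C)=I(D;Y_2|C)=n,$$
$$I(BC;Y_1)=I(C;Y_1|B)=I(CD;Y_2)=I(C;Y_2|D)=3n .$$
Substitution verifies (2), with $\kappa=1$, for $R_{1p}=2n$, $R_{2c}=R_{2p}=R'_{2c}=n$ and $R_{1c}=R'_{2p}=0$. It also verifies (3) for constant $E$, $R_B=2n$, $R_C=R_D=n$ and all other rates zero.

*First converse bound:* By Lemma 2 we may work with (4), where $B$ contains $L$. Given $L$, the RVs $X$, $P$ and $\Phi$ determine one another. Hence $G\le H(X|BV)+n$ and $I(BV;Y_1)\le3n-H(X|BV)$. By (5),
$$R_1+R_2\le4n-(1-\kappa)t.\tag{8}$$

*A large secondary rate makes $\tilde S$ uninformative about $B$:* Put $\delta_1=n-H(X|AL)$ and $\delta_2=H(T|VDPJ)$. Both are non-negative. We have
$$I(CD;P|A)-I(CD;B|A)\le H(P|AB)\le n-\delta_1,\qquad I(CD;T|APJ)\le n-\delta_2 .$$
So (4.6) gives
$$\delta_1+\delta_2\le2n-R_2.\tag{9}$$
Next,
$$n\delta_2=\sum_jH(W+S_j|VDP)\ge H(S|VDP)-n\ge H(S|VD)-3n .$$
Also $I(D;B|V)\le3n$ by (4.7). Therefore
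$$I(B;S|V\Phi)\le I(B;D|V)+H(S|VD)+H(\Phi)\le7n+n\delta_2 .$$
Multiplying by the probability $2/n$ that $S$ is seen, we obtain
$$I(B;Y_1|V)\le I(B;\Phi|V)+14+2\delta_2.\tag{10}$$

*An incidence inequality:* We claim that
$$I(L;\Phi|V)\le I(L;P|A)+\delta_1+2.\tag{11}$$
Let $\iota=-\log p(L|A)$ and $\mu=\mathbb E\min(\iota,n)$. Let $\Lambda$ be the indicator of $\{\iota\le n\}$, which is a function of $(A,L)$. Then
$$I(L;\Phi|V)\le1+n\Pr(\Lambda=0)+\Pr(\Lambda=1)H(L|A,\Lambda=1)\le1+\mu .$$

For a point $z$, let $\nu_a(z)=\sum_{\ell\ni z}p(\ell|a)$. Using $p(\ell|a)/\nu_a(z)$ as a test distribution on the lines through $z$ gives
$$I(L;P|A)\ge-\mathbb E\log\nu_A(P).$$
Two distinct lines share at most one point, so $\sum_{z\in\ell}\nu_a(z)\le2^np(\ell|a)+1$. Jensen's inequality, applied for each $(a,\ell)$, gives
$$H(P|AL)+\mathbb E\log\nu_A(P)\le\mathbb E\log(2^{n-\iota}+1)\le n+1-\mu .$$
Thus $I(L;P|A)\ge\mu-1-\delta_1$, which proves (11).

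*Second converse bound:* We have
$$I(V;Y_2)+G=I(VD;Y_2)-I(D;B|V)\le n+I(V;P)+H(P|BV),$$
$$I(B;\Phi|V)=I(L;\Phi|V)+H(P|LV)-H(P|BV).$$
Insert these and (10) into (6), and use $H(P)\le2n$:
$$R_1+R_2\le3n+I(L;\Phi|V)-I(L;P|V)+14+2\delta_2 .$$
Moreover, $I(L;P|A)\le I(L;C|A)+I(L;P|V)\le t+I(L;P|V)$. With (11) and (9), this yields
$$R_1+3R_2\le7n+t+16.\tag{12}$$
For $\mathcal R^{Ind}$, put $t=0$ in (12). For $\mathcal R^{DMT}$, add (12) to (8) with $\kappa=0$ and divide by two. ∎

### Proof of Theorem 5

The logarithm in Lemma 1 is known to be necessary [6], [11], [12]. The example in [12] selects an element of a random set of random density. We use the same mechanism, and must also show that neither common codewords nor a change of input distribution can evade it.

*The channel:* Put $n=2k$ and write the elements of $\mathbb F$ as $n$-bit strings. A *flat* is a triple $f=(j,\ell,v)$, where $1\le j\le k$, $\ell$ is an affine function on $\mathbb F$, and $v\in\{0,1\}^j$. A point $(x,y)\in\mathbb F^2$ is *incident* with $f$ if $y$ and $\ell(x)$ agree in their first $2j$ bits. Thus $f$ has $2^{2n-2j}$ incident points.

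The input $X_1$ is constant, and $X_2$ is an incident pair. The output $Y_1$ is its point and $Y_2$ is its flat. Counting output symbols gives $\Gamma\le5k+1$.

Let $J$ be the first component of $Y_2$, and put $\pi(f)=k^{-1}2^{-2n-j}$. For a fixed point $z$, the weights $\pi(f|z)=2^{2j}\pi(f)$ form a distribution on the flats incident with $z$, and $j$ is uniform under it. For two points with different abscissas, the weights $2^{4j}\pi(f)$ form a distribution on the flats incident with both.

For any input distribution, define
$$s=-\mathbb E\log\pi(Y_2)=\log k+2n+\mathbb EJ,\qquad\tau=2n-2\mathbb EJ .$$
The sum $\tau+2s=6n+2\log k$ does not depend on the distribution.

*Achievability:* Draw $Y_2$ from $\pi$ and $Y_1$ uniformly from its incident points. In (3), take $A$ and $C$ constant, $D=Y_2$, $E=Y_1$, $R'_D=0$ and $R'_E=I(Y_1;Y_2)$. This gives $R_1^*=H(Y_1|Y_2)=\tau$ and $R_2^*=H(Y_2)=s$.

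*Deficits:* Now take any solution of (4) with $\kappa=1$, and let $s,\tau$ refer to its input distribution. Put $\epsilon_1=s+\tau-R_1-R_2$ and $\epsilon_2=s-R_2$. Then $\epsilon=\epsilon_1+\epsilon_2$ equals $R_1^*+2R_2^*-R_1-2R_2$.

For an RV $U$, define
$$d_1(U)=2n-H(Y_1|U),\quad d_2(U)=s-H(Y_2|U),\quad d(U)=s+\tau-H(Y_1Y_2|U).$$
We have $I(U;Y_i)\le d_i(U)$. The difference
$$d(U)-d_1(U)=\mathbb E\log\frac{p(Y_2|Y_1U)}{\pi(Y_2|Y_1)}$$
is a conditional divergence. It is non-negative and does not decrease when $U$ is refined.

From now on $U=(B,V)$. Put
$$\eta=\tau-d_1(U)+d_2(U)=H(Y_1|Y_2U)+d(U)-d_1(U).$$
Since $G\le H(Y_2|U)$, inequalities (5), (6) and (4.6) give, respectively,
$$\begin{aligned}
\epsilon_1&\ge\eta\ge d(V)-d_1(V)\ge0,\\
\epsilon_1&\ge\eta+d_1(V)-d_2(V)\ge d(V)-d_2(V),\\
\epsilon_2&\ge d_2(U)-d_2(V)\ge0.
\end{aligned}\tag{13}$$

*The common auxiliaries carry little information:* We use an entropy form of the counting argument of Kővári, Sós and Turán [13]. Let $Y_1'$ be a conditionally independent copy of $Y_1$ given $(V,Y_2)$. Let $X,X'$ be the abscissas of the two points. Then
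$$H(Y_2|V)+2H(Y_1|Y_2V)\le2H(Y_1|V)+H(Y_2|Y_1Y_1').$$
Use the test distribution $2^{4j}\pi(f)$ when $X\ne X'$, and $2^{2j}\pi(f)$ otherwise. This gives
$$H(Y_2|Y_1Y_1')\le s-4\mathbb EJ+n\Pr(X=X').$$
By Fano's inequality and $H(Y_1|Y_2V)\le H(X|Y_2V)+n-2\mathbb EJ$,
$$n\Pr(X=X')\le1+n-H(X|Y_2V)\le1+d(V)-d_2(V).$$
The last three displays combine to $2d_1(V)+2d_2(V)\le3d(V)+1$. Equivalently,
$$d_2(V)\le2[d(V)-d_1(V)]+[d(V)-d_2(V)]+1 .$$
By (13), it follows that
$$d_2(U)\le3\epsilon_1+\epsilon_2+1.\tag{14}$$

*The point nearly reveals $J$:* Let
$$\iota=-\log p(Y_1|U),\qquad\xi_1=\log\frac{p(Y_2|U)}{\pi(Y_2)},\qquad\xi_2=\iota+\xi_1-2J .$$
Then $\mathbb E\xi_1=d_2(U)$, $\mathbb E\xi_2=\eta$ and $\mathbb E2^{-\xi_1}\le1$. Also, summing over incident pairs,
$$\mathbb E2^{-\xi_2}\le\sum_{u,z,f}p(u)\,p(z|u)\,\pi(f|z)=1 .$$
If $\mathbb E2^{-\xi}\le1$, Jensen's inequality gives $\mathbb E\max(-\xi,0)\le1$, and hence $\mathbb E|\xi|\le\mathbb E\xi+2$. By (13) and (14),
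$$\mathbb E|2J-\iota|\le\eta+d_2(U)+4\le4\epsilon+5 .$$
Let $\hat J$ be an integer nearest to $\iota/2$. It is a function of $(Y_1,U)$, and $\mathbb E|J-\hat J|\le2\epsilon+3$. An integer RV with mean absolute value at most $\mu$ has entropy at most $\log(2e(\mu+1))$. Therefore $H(J|Y_1U)\le\log(\epsilon+2)+4$.

Finally, data processing for divergence gives
$$\epsilon\ge\eta\ge d(U)-d_1(U)\ge\log k-H(J|Y_1U)\ge\log k-\log(\epsilon+2)-4 .$$
Either $\epsilon>\log k$, or this implies $\epsilon\ge\log k-\log(\log k+2)-4$. Both cases give the theorem. ∎

### Proof of Theorem 6

*The channel:* Both inputs take values in $\{1,\dots,N\}$. Let $\tilde Y=X_1$ if $X_1=X_2$, and $\tilde Y=0$ otherwise. Both receivers see $Y$, which equals $\tilde Y$ or $0$ according to an independent fair coin.

*Achievability:* Let $A=D=X_1=X_2$ be uniform, and let $Q,B,C$ be constant. Then (2) holds with $\kappa=1$, $R_{1c}=\frac12\log N$, $R'_{2p}=\log N$ and all other rates zero.

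*Converse:* Let $p\in\mathcal P_0$ and $\kappa=0$, and put $I_0=I(X_1X_2;Y|Q)$. Given $Q$, the chain $X_1-(A,B)-(C,D)-X_2$ is Markov. Using the conditional independence of $C$ and $D$, and then (2.1), (2.2) and (2.16),
$$I(X_1;X_2|Q)\le I(C;AB|Q)+I(D;AB|Q)\le I_0 .$$

Fix $Q=q$. Write $\rho_x=p(x,x)$, and let $p_1,p_2$ be the input marginals. The diagonal part of the sum defining $I(X_1;X_2)$ is
$$\sum_x\rho_x\log\frac1{\rho_x}+\sum_x\rho_x\log\frac{\rho_x}{p_1(x)}+\sum_x\rho_x\log\frac{\rho_x}{p_2(x)} .$$
By the log-sum inequality, each of the last two sums is at least $-\gamma$, where $\gamma=(\log e)/e<3/4$. The same holds for the off-diagonal part. The symbol $0$ contributes at most $\gamma$ to $H(\tilde Y)$. Hence $H(\tilde Y|Q)\le I(X_1;X_2|Q)+3$.

Revealing the coin shows that $2I_0\le H(\tilde Y|Q)\le I_0+3$, so $I_0\le3$. Inequalities (2.9) and (2.16) now give $R_1\le3$ and $R_2\le3$. ∎
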